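\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\def\T{{\rm T}}
\newcommand{\F}{{\mathcal F}_1}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Tight iteration bounds for a wide-neighborhood arc-search interior-point algorithm from feasible starting points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The first of Yang's two arc-search algorithms for linear programming moves along ellipses in the neighborhood $x_is_i\ge\theta\mu$. It leaves the step angle and the centering parameter free, and its published bound for reducing $\mu$ by a factor $\epsilon$ is $O(n^{3/2}\log(1/\epsilon))$ iterations. We study how far this bound can be improved when the parameters of the algorithm are fixed. We construct a linear program, with a feasible starting point on the boundary of the neighborhood, on which every choice of angles and centering parameters needs $\Omega(n\log n)$ iterations to halve $\mu$. Conversely, a schedule of angles fixed in advance needs $O(n\log(n/\epsilon))$ iterations from any feasible or nearly feasible point of the neighborhood. The best possible worst-case bound for feasible starts is therefore $\Theta(n\log n)$ when $n^{-O(1)}\le\epsilon\le1/2$. If every step is at least a fixed fraction of the longest admissible arc, as in backtracking, the published bound is attained for $\exp(-\sqrt n)\le\epsilon\le1/2$. Such steps can need $\Omega(n^{3/2})$ iterations to halve $\mu$ even from a start within any fixed distance of the central path. The classical line-search method needs only $O(n)$ iterations per halving in the same neighborhood.
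\end{abstract}

{\bf Keywords:} Lower bound, arc-search, interior-point method, wide neighborhood, linear programming.

{\bf AMS subject classifications:} 90C05, 90C51.

\section{Introduction}

Interior-point algorithms that use second derivatives of the central path work well in computation, but their iteration bounds are often worse than those of first-order algorithms. From any feasible point of the wide neighborhood $x_is_i\ge\theta\mu$, the first-order long-step algorithm reduces the duality measure $\mu$ by a factor $\epsilon$ in $O(n\log(1/\epsilon))$ iterations \cite{kmy89}, \cite[Chapter 5]{wright97}. Yang \cite{yang18} replaced the straight line by an ellipse and placed the centering term in its second derivative. His Algorithm 1 uses the same neighborhood, and his analysis gives $O(n^{3/2}\log(1/\epsilon))$ iterations. The algorithm accepts any step angle and centering parameter that pass a short list of tests. This raises two questions. Is the exponent $3/2$ only an artifact of the proof? How much can be gained by choosing these two quantities well?

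The lower bounds known to us do not answer these questions. Todd and Ye \cite{ty96} showed that long-step first-order algorithms can need $\Omega(n^{1/3})$ iterations for a constant reduction of the gap. Deza, Nematollahi and Terlaky \cite{dnt08} and Allamigeon et al.\ \cite{abgj18,agv22} constructed central paths with many turns. These geometric bounds also apply to short-step methods, so they cannot exceed $O(\sqrt n\log(1/\epsilon))$. Cartis \cite{cartis09} showed that a second-order corrector can prevent convergence, but for a different algorithm. On the positive side, $O(n\log(1/\epsilon))$ bounds are known for arc-search methods that add a separate corrector after the arc, in a narrow neighborhood \cite{yy18} and recently in the wide one \cite{yy26}. They do not apply to Algorithm 1, which has no such corrector.

The purpose of this paper is to answer both questions for feasible starting points. We prove three results, with the parameters of the algorithm held fixed.

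First, no choice of angles and centering parameters can guarantee $o(n\log n)$ iterations for halving $\mu$, even if the choice is made with full knowledge of the problem (Theorem \ref{thm:any}). The starting point of this example is on the boundary of the neighborhood. The theorem also gives a bound in terms of the distance to the boundary, which rules out $O(\sqrt n)$ whenever that distance tends to zero.

Second, the lower bound is matched, including its logarithm. A schedule of angles fixed in advance needs $O(n\log(n/\epsilon))$ iterations from every feasible or nearly feasible point of the neighborhood (Theorem \ref{thm:upper}).

Third, the exponent $3/2$ is exact for long steps, such as those found by the backtracking described in \cite[Section 6.9]{yang18}. Their worst case is $\Theta(n^{3/2}\log(1/\epsilon))$ for $\exp(-\sqrt n)\le\epsilon\le1/2$. For $\epsilon=1/2$ this holds even from a nearly central start (Theorem \ref{thm:long}).

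All three results come from one observation. To leading order, the error that a step of angle $\alpha$ makes in $\log(x_is_i)$ equals $-\alpha^2/2$ times the increment of $(\dot x_i/x_i)^2$. A coordinate loses centrality while it accelerates and regains it while it slows down. With slowly varying angles these errors telescope, much as they do for modified invariants in numerical integration \cite{hlw06}. In our examples a new coordinate is always accelerating, and it must absorb the loss before it receives the gain. The examples repeat one variable many times to increase its weight in the barrier, a device that we take from \cite{dnt08}.

Our lower bounds use the neighborhood condition. They do not cover Algorithm 2 of \cite{yang18}, which omits it.

Section 2 describes the problem and the algorithm. Section 3 proves the upper bounds. Section 4 constructs the examples. Sections 5 and 6 prove the lower bounds for arbitrary steps and for long steps. Section 7 contains the conclusions.

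\section{Problem Descriptions}

We consider the primal-dual pair
\[
\min\{c^\T x: Ax=b,\ x\ge0\},\qquad \max\{b^\T\lambda: A^\T\lambda+s=c,\ s\ge0\},
\]
where $x,s\in{\bf R}^n$. Put $r_b=Ax-b$, $r_c=A^\T\lambda+s-c$ and $\mu=x^\T s/n$. The vector of ones is $e$. Products and quotients of vectors are taken componentwise. We call $v_i=x_is_i/\mu$ the {\it weight} of coordinate $i$, so the weights sum to $n$. The wide neighborhood is
\[
\F=\{(x,\lambda,s):\ (x,s)>0,\ v_i\ge\theta\ \mbox{for all } i\}.
\]

\noindent{\bf Assumption 1:} {\it $A$ has full row rank, and the starting point lies in $\F$.}

\medskip
\noindent{\bf Assumption 2:} {\it The parameters $\theta,\rho\in(0,1)$, $\tau\in(0,1]$ and $0<\sigma_{\min}\le\sigma_{\max}<1$ are fixed.}

\medskip
Unless we say otherwise, the constants in $O(\cdot)$, $\Omega(\cdot)$, $\lesssim$ and $\asymp$ depend only on these parameters. For a centering parameter $\sigma$, the derivatives are defined by
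\begin{align*}
A\dot x&=r_b,& A^\T\dot\lambda+\dot s&=r_c,& s\dot x+x\dot s&=xs,\\
A\ddot x&=0,& A^\T\ddot\lambda+\ddot s&=0,& s\ddot x+x\ddot s&=\sigma\mu e-2\dot x\dot s .
\end{align*}
For $\alpha\in(0,\pi/2]$ we always write $a=\sin\alpha$ and $h=1-\cos\alpha$. Then $a^2=2h-h^2$ and $a^2/2\le h\le a^2$. The ellipse is
\[
(x(\alpha),\lambda(\alpha),s(\alpha))=(x,\lambda,s)-a(\dot x,\dot\lambda,\dot s)+h(\ddot x,\ddot\lambda,\ddot s).
\]
A step multiplies both residuals by $1-a$. We put $\nu_k=\prod_{l<k}(1-a_l)$. The following is Algorithm 1 of \cite{yang18}, with the accuracy measured relative to the starting point.

\begin{algorithm}\label{alg}
For $k=0,1,2,\ldots$
\begin{itemize}
\item[] Step 0: Stop if $\mu_k$, $\|r_b^k\|$ and $\|r_c^k\|$ are at most $\epsilon$ times their initial values.
\item[] Step 1: Choose $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and $\alpha_k\in(0,\pi/2]$ such that the point at angle $\alpha_k$ lies in $\F$, $\mu(\alpha_k)<\mu_k$, and
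\[
x(\alpha_k)\ge\min\{\rho\min_ix_i^k,\nu_k\}e,\qquad s(\alpha_k)\ge\min\{\rho\min_is_i^k,\nu_k\}e .
\]
\item[] Step 2: Take this point as the next iterate.
\end{itemize}
\end{algorithm}

An angle that passes the tests of Step 1 is {\it admissible}. The last two tests hold whenever $x(\alpha)\ge\rho x$ and $s(\alpha)\ge\rho s$. A {\it run} is any sequence that the algorithm can generate. Given $\sigma_k$, let $\bar\alpha_k$ be the supremum of those $\alpha$ for which all angles in $(0,\alpha]$ are admissible. A run is {\it long} if $\alpha_k\ge\tau\bar\alpha_k$ for all $k$. Taking the largest admissible angle gives a long run. So does backtracking by the factor $\tau$ from the ratio-test angle, whatever the rule for $\sigma_k$.

We use the relative derivatives $p=\dot x/x$, $q=\dot s/s$, $f=\ddot x/x$ and $g=\ddot s/s$. They satisfy
\begin{equation}\label{rel}
p_i+q_i=1,\qquad f_i+g_i=R_i:=\sigma/v_i-2p_iq_i .
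\end{equation}

\begin{lemma}
Define
\begin{equation}\label{E}
E_i=-ah(p_ig_i+q_if_i)+h^2(f_ig_i-p_iq_i).
\end{equation}
Then
\begin{equation}\label{prod}
x_i(\alpha)s_i(\alpha)=x_is_i\,(1-a+\sigma h/v_i+E_i).
\end{equation}
At a feasible point,
\begin{equation}\label{weight}
\mu(\alpha)=\mu(1-a+\sigma h),\qquad v_i(\alpha)-v_i=\frac{\sigma h(1-v_i)+v_iE_i}{1-a+\sigma h}.
\end{equation}
\end{lemma}
\begin{proof}
Expanding $(1-ap_i+hf_i)(1-aq_i+hg_i)$ and using (\ref{rel}) and $a^2-2h=-h^2$ gives (\ref{prod}). At a feasible point, $\dot x$ and $\ddot x$ are orthogonal to $\dot s$ and $\ddot s$. Hence $\sum_iv_iE_i=0$, which gives (\ref{weight}).
\end{proof}

\section{Arc-Search with Prescribed Angles}

Let $\|w\|_v=(\sum_iv_iw_i^2)^{1/2}$. In $\F$ we have
\[
\|w\|_\infty\lesssim\|w\|_v,\qquad \|ww'\|_v\lesssim\|w\|_v\|w'\|_v,\qquad \|e/v\|_v\lesssim\|e\|_v=\sqrt n .
\]
If $A\hat x=0$ and $\hat s$ is in the range of $A^\T$, then $\hat x/x$ and $\hat s/s$ are orthogonal in the corresponding inner product. Therefore
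\begin{equation}\label{orth}
\|\hat x/x\|_v,\ \|\hat s/s\|_v\le\|\hat x/x+\hat s/s\|_v .
\end{equation}
For $W\ge\sqrt n$, we say that a point has {\it speed at most $W$} if $\|p\|_v,\|q\|_v\le W$. By (\ref{orth}), feasible points have speed at most $\sqrt n$. If a point of $\F$ has speed at most $W$ and $aW\le1$, then (\ref{rel}), (\ref{E}) and (\ref{orth}) give
\begin{equation}\label{size}
\|f\|_v,\|g\|_v\lesssim W^2,\qquad \|E\|_v\lesssim a^3W^3,\qquad \frac{x_i(\alpha)}{x_i},\frac{s_i(\alpha)}{s_i}=1+O(aW).
\end{equation}
In this section $\gamma>0$ is a sufficiently small constant. We first record the feasible case of \cite[Theorem 4.2]{yang18}.

\begin{proposition}\label{prop:yang}
A long run from a feasible point stops after $O(n^{3/2}\log(1/\epsilon))$ iterations for $\epsilon\le1/2$.
\end{proposition}
\begin{proof}
For $a\le\gamma n^{-3/2}$, (\ref{size}) gives $E_i=O(\gamma a^2)$. By (\ref{weight}), a weight below $(1+\theta)/2$ does not decrease, and a larger weight changes by a factor $1+O(a^2)$. These angles are therefore admissible, so $a_k\ge\tau\gamma n^{-3/2}$. Finally, $\mu_{k+1}\le(1-(1-\sigma_{\max})a_k)\mu_k$.
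\end{proof}

This argument asks the centering term to cover the error in each single step. The next lemma shows that the main part of the error is a difference of consecutive terms. Put
\[
P=\frac1n\sum_iv_ip_i^2,\qquad H_i=p_i^2-P,
\]
and mark quantities at the new point by a superscript $+$.

\begin{lemma}\label{lem:tel}
Suppose that a point of $\F$ has speed at most $W$ and that $aW^2\le\gamma$. Then $\mu^+\le(1-a/2)\mu$ and $v_i^+=v_i(1+O(a))$. The differences $P^+-P$ and $H_i^+-H_i$ are $O(aW^3)$, and
\begin{align}
\log(\mu^+/\mu)&=\log(1-a)+\sigma h-\tfrac12a^2(P^+-P)+O(a^3W^2),\label{telmu}\\
\log(v_i^+/v_i)&=\sigma h(1/v_i-1)-\tfrac12a^2(H_i^+-H_i)+O(a^3W^2).\label{telv}
\end{align}
\end{lemma}
\begin{proof}
By (\ref{size}), the last factor of (\ref{prod}) is $1-a+O(\gamma a)$. This proves the first two claims and shows that the norms $\|\cdot\|_v$ and $\|\cdot\|_{v^+}$ are comparable.

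We approximate the new first derivatives by $\tilde x=(1-a)\dot x-a\ddot x$ and $\tilde s=(1-a)\dot s-a\ddot s$. Then $A(\tilde x-\dot x^+)=0$, and $\tilde s-\dot s^+$ is in the range of $A^\T$. With $\Gamma=pg+qf$, expansion using (\ref{rel}) and (\ref{prod}) gives
\[
\frac{s^+\tilde x+x^+\tilde s-x^+s^+}{xs}
=2a^2pq-(a+h)\sigma\frac ev+\big((1-a)h+a^2\big)\Gamma-2ahfg-E .
\]
The $v$-norm of the right side is $O(aW+a^2W^3+a^3W^4)=O(aW)$. Applying (\ref{orth}) at the new point yields
\[
p_i^+=\frac{(1-a)p_i-af_i}{1-ap_i+hf_i}+O(aW)=p_i+a(p_i^2-f_i)+O(aW).
\]
Consequently
\[
(p_i^+)^2-p_i^2=2ap_i(p_i^2-f_i)+O(aW^2)=O(aW^3).
\]
By (\ref{rel}), $\Gamma_i=2p_i(p_i^2-f_i)+O(W^2)$. Since $h=a^2/2+O(a^4)$, we obtain
\[
E_i=-\tfrac12a^2\big((p_i^+)^2-p_i^2\big)+O(a^3W^2).
\]
Average the last two displays with the coefficients $v_i/n$ and use $v_i^+=v_i(1+O(a))$. This gives $P^+-P=O(aW^3)$ and
\[
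\bar E:=\frac1n\sum_iv_iE_i=-\tfrac12a^2(P^+-P)+O(a^3W^2).
\]
Now take logarithms in (\ref{prod}) and in $\mu^+/\mu=1-a+\sigma h+\bar E$. Linearizing them at $1-a$ and replacing the factor $1/(1-a)$ by $1$ costs $O(a(a^2+a^3W^3))=O(a^3W^2)$. This proves (\ref{telmu}) and (\ref{telv}).
\end{proof}

To include infeasible starting points, we make one more assumption in this section.

\medskip
\noindent{\bf Assumption 3:} {\it One of the following holds.
\begin{itemize}
\item[(a)] The start is nearly feasible: some feasible $(\bar x,\bar\lambda,\bar s)$ satisfies $|x^0-\bar x|\le\kappa x^0$ and $|s^0-\bar s|\le\kappa s^0$, where $\kappa=1/(2\sqrt n)$.
\item[(b)] Some optimal $(\bar x,\bar\lambda,\bar s)$ satisfies $\bar x\le x^0$ and $\bar s\le s^0$. In this case put $\kappa=1$.
\end{itemize}}

Every feasible start satisfies (a). The following estimate is of the standard type used in \cite{mizuno94,kojima96}.

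\begin{lemma}\label{lem:speed}
An iterate in $\F$ with $\mu\le\mu_0$ and $\nu\mu_0\le2\mu$ has speed at most
\begin{equation}\label{W}
W=\sqrt n+28\kappa n/\sqrt\theta .
\end{equation}
\end{lemma}
\begin{proof}
Let $w=\nu(x^0-\bar x)/x$ and $w'=\nu(s^0-\bar s)/s$. Inequality (\ref{orth}) applies to $p-w$ and $q-w'$. Also $\|w\|_v\le\theta^{-1/2}\sum_iv_i|w_i|$, and likewise for $w'$. Hence
\[
\|p\|_v,\|q\|_v\le\sqrt n+2\|w\|_v+2\|w'\|_v\le\sqrt n+\frac{2\kappa\nu Z}{\sqrt\theta\,\mu},\qquad Z=s^\T x^0+x^\T s^0 .
\]
Put $\hat x=(1-\nu)\bar x+\nu x^0$ and $\hat s=(1-\nu)\bar s+\nu s^0$. From $(x-\hat x)^\T(s-\hat s)=0$ we get $s^\T\hat x+x^\T\hat s=n\mu+\hat x^\T\hat s$. In case (a), $(\hat x,\hat s)$ lies between $\frac12(x^0,s^0)$ and $\frac32(x^0,s^0)$, so $Z\le7n\mu_0$. In case (b), $(\hat x,\hat s)\ge\nu(x^0,s^0)$ and $\hat x^\T\hat s\le2\nu n\mu_0$, so $\nu Z\le5n\mu$. In both cases $\nu Z\le14n\mu$.
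\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions 1--3 hold, let $W$ be given by (\ref{W}), and put $M=\lceil W^2/\gamma\rceil$. For any choice of $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$, the angles defined by
\[
\sin\alpha_k=\gamma\min\{W^{-2},\,2^{\lfloor k/M\rfloor}W^{-3}\}
\]
are all admissible. For $\epsilon\le1/2$, Algorithm \ref{alg} then stops after $O(n\log(n/\epsilon))$ iterations in case (a), and after $O(n^2\log(n/\epsilon))$ iterations in case (b).
\end{theorem}
\begin{proof}
Suppose that iterates $0,\ldots,k-1$ satisfy the hypotheses of Lemma \ref{lem:speed}. Then Lemma \ref{lem:tel} applies to the first $k$ steps. These steps decrease $\mu$, and by (\ref{size}) they satisfy $x^+\ge\rho x$ and $s^+\ge\rho s$. The numbers $a_l$ are nondecreasing, and $P^l,H_i^l=O(W^2)$ for $l\le k$. Summation by parts therefore gives, for every $k'\le k$,
\begin{equation}\label{abel}
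\Big|\sum_{k'\le l<k}a_l^2(H_i^{l+1}-H_i^l)\Big|\lesssim a_{k-1}^2W^2\le\gamma^2,
\end{equation}
and the same bound holds for $P$. In (\ref{telmu}), the term $\sigma h$ exceeds the remainder, which is $O(\gamma a^2)$. Summing (\ref{telmu}) gives $\mu_k\ge\nu_k\mu_0/2$.

It remains to show that $v_i^k\ge\theta$. Let $k'$ be the least index in $[0,k]$ such that $v_i^l\le(1+\theta)/2$ for $k'\le l<k$. For these $l$, the centering term in (\ref{telv}) is $\Omega(a_l^2)$ and absorbs the remainder. Thus, for a constant $C$ independent of $\gamma$,
\begin{equation}\label{sumv}
\log v_i^k\ge\log v_i^{k'}+\frac1C\sum_{k'\le l<k}a_l^2-\frac12\sum_{k'\le l<k}a_l^2(H_i^{l+1}-H_i^l).
\end{equation}
\begin{itemize}
\item[] Case 1: $k'>0$. Then $v_i^{k'}\ge(1-O(\gamma))(1+\theta)/2$, and (\ref{abel}) gives $v_i^k\ge\theta$.
\item[] Case 2: $k'=0$ and $k\le M$. Each term of the last sum in (\ref{sumv}) is $O(a_l^3W^3)=O(\gamma a_l^2)$, so $v_i^k\ge v_i^0$.
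\item[] Case 3: $k'=0$ and $k>M$. The last $M$ values of $a_l$ are at least $a_{k-1}/2$, so $\sum_la_l^2\ge a_{k-1}^2W^2/(4\gamma)$. This outweighs (\ref{abel}), and again $v_i^k\ge v_i^0$.
\end{itemize}
This completes the induction. After $M\lceil\log_2W\rceil$ steps, each step multiplies $\mu$ and the residuals by at most $1-\gamma/(2W^2)$. The iteration bounds follow.
\end{proof}

\section{A Family of Linear Programs}

We use four auxiliary constants: a large integer $K$, a small $\eta>0$, a large $D$, and a small $\iota_0>0$. They are chosen in this order, each depending on the preceding ones and on the parameters of Assumption 2. The dimension $n$ is large in terms of all of them. In the lemmas below, implied constants do not depend on the auxiliary constants unless we say so. Put
\[
\Delta=D^2/\sqrt n,\qquad\omega=\Delta/D,\qquad\beta=D^{-3},
\]
so that $n\omega^2=D^2$, $n\Delta\omega=D^3$ and $n\Delta^2=D^4$. Let $m$ be an even integer with $4K\le m\le\Delta^{-2}$, and let $N=n-2m$. Define
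\[
t_j=\exp(-j\Delta)\quad(j\ge0),\qquad c_j=t_j^\beta-t_{j+1}^\beta\quad(1\le j\le m),\qquad c_0=t_{m+1}^\beta .
\]
The linear program has the $n$ nonnegative variables $u_1,\ldots,u_N$, $y_1,\ldots,y_m$ and $z_1,\ldots,z_m$:
\begin{equation}\label{LP}
\min\ c_0u_1+\sum_{j=1}^mc_jy_j\quad\mbox{subject to}\quad u_1=\cdots=u_N,\quad y_j-z_j=u_1-t_j\ \ (1\le j\le m).
\end{equation}
Write $u$ for the common value of the copies $u_l$. During a run, $u$ decreases past the thresholds $t_j$ one after another. The coordinate $y_j$ accelerates as $u$ approaches $t_j$.

Quantities belonging to $y_j$ carry the index $j$, and those belonging to $z_j$ carry the index $j$ and a prime. Those belonging to a copy of $u$ carry the index $0$. If $S$ is the sum of the dual slacks of the copies, the dual equations are equivalent to
\begin{equation}\label{dual}
s_j+s_j'=c_j\quad(1\le j\le m),\qquad S=c_0+\sum_js_j' .
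\end{equation}

Both problems are strictly feasible. Hence every positive vector equals $xs$ for a unique feasible point, which depends continuously on that vector \cite{megiddo89}. Prescribe $v_j,v_j'\in[\theta,1]$ and give the copies the common weight $v_0\ge1$ that makes the total $n$. Since $uS=Nv_0\mu$ and $c_0\le S\le1$, we can choose $\mu$ so that $u$ takes any given positive value. All our starting points are specified in this way. By (\ref{rel}), the copies keep equal dual slacks throughout a run. The convention $\lambda^0=0$ of \cite{yang18} can be met by replacing $c$ with $s^0$, which changes no iterate $(x,s)$.

Define
\[
\delta_j=(u-t_j)/u,\qquad r_j=\max\{y_j,z_j\}/u\ge|\delta_j|,\qquad d=\max\{\Delta,\delta_1\}.
\]
We call a feasible point of $\F$ {\it regular} if
\begin{itemize}
\item the copies have equal dual slacks, and $v_j,v_j'\le2$ for $1\le j\le m$;
\item $u\ge t_{m-2}$;
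\item either $u\le1$, or else $m\Delta\le1$ and $\delta_1\le1/D$.
\end{itemize}
If $u\le1$, then $d=\Delta$. At every regular point, $d\le1/D$ and $m/n\le\omega/d\le1/D$. The numbers $\delta_j$ in $[-1/2,1/2]$ are spaced $\asymp\Delta$ apart. So only $O(1)$ of them satisfy $|\delta_j|<\Delta$, and
\begin{equation}\label{count}
\sum_{|\delta_j|\ge\vartheta}|\delta_j|^{-l}\lesssim\frac1{\Delta\vartheta^{l-1}}+m\qquad(\vartheta\ge\Delta/2,\ l=2,3).
\end{equation}
The next four lemmas concern a regular point.

\begin{lemma}\label{lem:scale}
We have $v_0=1+O(m/n)$ and $S\asymp n\mu/u$. If $|\delta_j|\le1/2$, then $c_j\asymp\mu/(\omega u)$. Moreover $r_j\gtrsim\omega$ for all $j$, and
\begin{equation}\label{sums}
\frac1n\sum_j(r_j^{-1}+r_j^{-2})\lesssim\frac\omega d,\qquad\frac1n\sum_jr_j^{-3}\lesssim\frac\omega{d^2}.
\end{equation}
\end{lemma}
\begin{proof}
The first two claims hold because the weights sum to $n$ and $uS=Nv_0\mu$. By (\ref{dual}),
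\[
S=\Big(c_0+\sum_{t_j\le u}c_j\Big)+\sum_{t_j>u}s_j'-\sum_{t_j\le u}s_j .
\]
The bracket telescopes and is $\asymp u^\beta$. Each term of the other two sums is at most $\min\{c_j,2\mu/(u|\delta_j|)\}$. The terms with $|\delta_j|<\Delta$ contribute $O(\Delta u^\beta)$. By (\ref{count}) and $|\delta|^{-1}\le1+\delta^{-2}$, the remaining terms contribute $O(\mu/(u\Delta^2))=O(S/D^4)$. Thus $S\asymp u^\beta$.

For $|\delta_j|\le1/2$ it follows that $c_j\asymp\beta\Delta u^\beta\asymp\beta\Delta n\mu/u=\mu/(\omega u)$. Then $y_j\ge\theta\mu/c_j$ gives $r_j\gtrsim\omega$. For the other indices, $r_j>1/2$.

Let $l=2$ or $3$. If $d=\Delta$, then $\sum_jr_j^{-l}\lesssim\omega^{-l}$ by (\ref{count}). If $d>\Delta$, then every $\delta_j\ge d$ and $m\le1/\Delta$, so $\sum_jr_j^{-l}\lesssim1/(\Delta d^{l-1})$. Dividing by $n$ and using $r^{-1}\le1+r^{-2}$ gives (\ref{sums}).
\end{proof}

\begin{lemma}\label{lem:der}
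We have $p_0=1+O(\omega/d)$ and $f_0=\sigma+O(\omega/d^2)$. With $w_j=1+1/r_j$,
\[
|p_j|,|q_j|\lesssim w_j,\qquad|R_j|\lesssim w_j^2,\qquad|f_j|,|g_j|\lesssim w_j^2+w_j\omega/d^2 .
\]
The same bounds hold for the primed quantities.
\end{lemma}
\begin{proof}
Both derivatives are feasible directions $(\hat x,\hat s)$ with $\hat x/x+\hat s/s=\varphi$, where $\varphi=e$ or $\varphi=R$. Put
\[
G_j=(y_j/s_j+z_j/s_j')^{-1}\asymp\mu/(u^2r_j^2).
\]
Elimination from $\hat y_j-\hat z_j=\hat u$, $\hat s_j=-\hat s_j'$ and $\hat S=\sum_j\hat s_j'$ gives
\begin{gather}
\hat s_j'=-\hat s_j=G_j(\hat u-y_j\varphi_j+z_j\varphi_j'),\label{sol1}\\
\Big(1+\frac uS\sum_jG_j\Big)\frac{\hat u}u=\varphi_0+\frac1S\sum_jG_j(y_j\varphi_j-z_j\varphi_j').\label{sol2}
\end{gather}
By (\ref{sums}), the bracket on the left of (\ref{sol2}) is $1+O(\omega/d)$. The $j$th term on the right, including the factor $1/S$, is $O((|\varphi_j|+|\varphi_j'|)/(nr_j))$. Since $s_j,s_j'\ge\theta\mu/(ur_j)$, (\ref{sol1}) implies
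\[
|\hat s_j|/s_j,\ |\hat s_j'|/s_j'\lesssim|\hat u|/(ur_j)+|\varphi_j|+|\varphi_j'| .
\]
Taking $\varphi=e$ proves the claims on $p$ and $q$. Then (\ref{rel}) gives $|R_j|,|R_j'|\lesssim w_j^2$ and $R_0=\sigma+O(\omega/d)$. Taking $\varphi=R$ and using (\ref{sums}) proves the claims on $f$ and $g$.
\end{proof}

Shortly before its threshold, $y_j$ is essentially $u-t_j$. The next lemma makes this precise.

\begin{lemma}\label{lem:sharp}
Suppose that $\delta=\delta_j\in[\eta\Delta/4,1/2]$ and that
\[
\chi_j:=\delta+\omega/\delta+\omega\delta/d^2\le1 .
\]
Then $z_j\lesssim\omega u$, $y_j\asymp\delta u$, $s_j/s_j'\lesssim\omega/\delta$, $|p_j'|\lesssim\delta^{-1}$ and $|f_j'|\lesssim\delta^{-2}$. Moreover,
\[
(\delta p_j,\ \delta q_j,\ \delta^2f_j,\ \delta^2g_j,\ \delta^2R_j)=(1,-1,0,2,2)+O(\chi_j).
\]
\end{lemma}
\begin{proof}
From $y_j\ge\delta u$ and Lemma \ref{lem:scale} we get $s_j/c_j\lesssim\omega/\delta\le4/(\eta D)$. Hence $s_j'\ge c_j/2$, $z_j\lesssim\omega u$ and $y_j=\delta u(1+O(\omega/\delta))$. The bounds on $p_j'$ and $f_j'$ follow from Lemma \ref{lem:der}. Next,
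\begin{align*}
\dot y_j&=up_0+z_jp_j'=u\big(1+O(\omega/d+\omega/\delta)\big),\\
|\ddot y_j|&=|uf_0+z_jf_j'|\lesssim u(1+\omega/d^2+\omega/\delta^2).
\end{align*}
Since $\omega/d\le\chi_j$, division by $y_j$ gives the estimates of $p_j$ and $f_j$. The other three follow from (\ref{rel}).
\end{proof}

From now on we measure a step by $\xi=a/d$. The algorithm tests only the endpoint of an arc, so we must first exclude jumps over many thresholds.

\begin{lemma}\label{lem:step}
There is a constant $C_0\ge1$ such that $(x(\alpha),s(\alpha))>0$ implies $\xi\le C_0$. For every angle with $\xi\le C_0$, the following hold.
\begin{itemize}
\item[(a)] $u(\alpha)/u=1-a(1+O(d+\omega/d))$. In particular $a/2\le\log(u/u(\alpha))\le2a$, and a positive $\delta_j$ decreases by at most $3a$.
\item[(b)] Every primal and dual coordinate changes by a factor $1+O(D^2\xi)$. For all $j$, $|E_j|,|E_j'|\lesssim D^4\xi^3$. If $|\delta_j|\ge d/2$, then
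\[
|E_j|,|E_j'|\lesssim\xi^3d^2/\delta_j^2+\xi a^2\lesssim\xi^3 .
\]
\item[(c)] If $j$ satisfies the hypotheses of Lemma \ref{lem:sharp}, then
\[
|E_j+(a/\delta_j)^3|,\ |E_j'|\lesssim\chi_j\,(1+a/\delta_j)\,(a/\delta_j)^3 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $j$ be the first index with $\delta_j\ge d$. It exists because $u\ge t_{m-2}$, and it satisfies $\delta_j\le2d$. Then $\chi_j=O(1/D)$, so Lemma \ref{lem:sharp} gives $q_j<0$ and $g_j\gtrsim d^{-2}$. Positivity of $s_j'(\alpha)$ means that $c_j>s_j(\alpha)\ge s_jhg_j$. As $s_j\gtrsim\mu/(du)$, this yields $h/d^2\lesssim d/\omega$. Consequently
\[
z_j(\alpha)\lesssim\omega u(1+a/d+h/d^2)\lesssim du,\qquad hf_0\le\sigma_{\max}a+O(d).
\]
Therefore
\[
0<y_j(\alpha)=u(\alpha)-t_j+z_j(\alpha)\le u\big(O(d)-(p_0-\sigma_{\max})a\big).
\]
Since $p_0\ge(1+\sigma_{\max})/2$, we conclude that $a\lesssim d$.

Part (a) follows from Lemma \ref{lem:der}. For (b), let $B=dw_j$, so that $B\lesssim D$ and $B\le d+d/|\delta_j|$. For both $y_j$ and $z_j$, Lemma \ref{lem:der} gives $a|p|,a|q|\lesssim\xi B$ and $h|f|,h|g|\lesssim\xi^2B(1+B)$. By (\ref{E}), $|E|\lesssim\xi^3B^2(1+B)^2$. The copies of $u$ and their slacks change by factors $1+O(a)$. This proves (b).

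For (c), substitute Lemma \ref{lem:sharp} into (\ref{E}), using $h=\frac12a^2(1+O(a^2))$ and $a^2\le\chi_ja/\delta_j$. For $E_j'$, note that every term of (\ref{E}) contains $q_j'=-(s_j/s_j')q_j$ or $g_j'=-(s_j/s_j')g_j$.
\end{proof}

We now follow a whole run. Suppose that it reaches a regular iterate $k_0$ at which
\begin{equation}\label{entry}
t_1<u\le1,\qquad v_j\le\theta+2\iota,\qquad|v_j'-1|\le(1-\theta)/8\qquad(1\le j\le m).
\end{equation}
An iteration $k\ge k_0$ belongs to {\it period $i$} if $t_{i+1}<u^k\le t_i$. Let $Y_i$ be the sum of $\xi_k^3$ over period $i$. Let $Q_i$ be the sum of $a_k^2$ over periods $0,\ldots,i$. Thus $Y_i$ measures the centrality lost by $y_{i+2}$ in period $i$, and $Q_i$ bounds the centering supplied so far.

\begin{lemma}\label{lem:period}
Let $0\le\iota\le\iota_0$ and $m\Delta^2\le\iota_0$, and assume (\ref{entry}). For every $i\le m/2$, the following hold.
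\begin{itemize}
\item[(a)] The iterates of period $i$ are regular, and they satisfy $v_j\le(1+\theta)/2$ and $|v_j'-1|\le(1-\theta)/4$ for $1\le j\le m$.
\item[(b)] The sum of $\xi_k$ over period $i$ is $O(1)$, and $Q_i\lesssim(i+1)\Delta^2$.
\item[(c)] $Y_i\lesssim\iota+Q_i$. During period $i$, $v_{i+2}-\theta\lesssim\iota+Q_i$.
\item[(d)] During period $i$, $|v_j-v_j^{k_0}|\lesssim\iota/K+Q_i$ for $j>i+K$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on the number of steps. Assume that all steps so far started at regular points, and restrict the sums to these steps. Part (b) follows from Lemma \ref{lem:step}(a) and $\xi_k\le C_0$.

Consider a step in period $l$. If $j\notin\{l,l+1\}$, then $|\delta_j|\ge\Delta/2$ and $|\delta_j|\gtrsim\min\{|j-l|\Delta,1\}$. Lemma \ref{lem:step}(b) gives
\begin{equation}\label{far}
|E_j|,|E_j'|\lesssim\xi^3/(j-l)^2+a^2 .
\end{equation}
If $2\le j-l\le K$, then $\chi_j=O(K/D)$, and Lemma \ref{lem:step}(c) gives $E_j\le-\frac12(a/\delta_j)^3<0$. In particular $E_{l+2}\le-\xi^3/16$.

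Put $\bar Y_i=\max_{l\le i}Y_l$. Sum (\ref{weight}) for $j=i+2$ over periods $0,\ldots,i$, noting that its denominator lies in $[1/2,1]$. We obtain
\begin{equation}\label{budget}
\theta\le v_{i+2}\le\theta+2\iota+O(Q_i)+O(\bar Y_i/K)-\theta Y_i/16 .
\end{equation}
The same inequality holds for each earlier period. Taking the period in which $\bar Y_i$ is attained and using that $K$ is large, we find $\bar Y_i\lesssim\iota+Q_i$. Now (\ref{budget}) gives the rest of (c), and summing (\ref{far}) gives (d).

Finally, use the bound $O(D^4\xi^3)$ in periods $j-1$ and $j$, and (\ref{far}) in all other periods. The total variation of $v_j$ and of $v_j'$ is then $O(D^4(\iota+Q_i))=O(D^4\iota_0)$. This is at most $(1-\theta)/8$. Hence the next iterate, if it lies in a period up to $m/2$, satisfies (a).
\end{proof}

\section{Lower Bound for Arbitrary Steps}

Lemma \ref{lem:period}(c) limits the steps by the centering received so far, and short steps supply little centering. The next lemma solves the resulting recursion.

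\begin{lemma}\label{lem:rec}
Under the hypotheses of Lemma \ref{lem:period}, a run that passes period $i\le m/2$ spends $\Omega\big(1/(\sqrt\iota+(i+1)\Delta^2)\big)$ iterations in it.
\end{lemma}
\begin{proof}
All sums below are over period $i$, and $Q_{-1}=0$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:period},
\[
Q_i-Q_{i-1}=\Delta^2\sum\xi_k^2\le\Delta^2\Big(Y_i\sum\xi_k\Big)^{1/2}\lesssim\Delta^2\sqrt{\iota+Q_i}.
\]
Hence $\sqrt{\iota+Q_i}-\sqrt{\iota+Q_{i-1}}\lesssim\Delta^2$, and so
\[
\sqrt{Y_i}\lesssim\sqrt{\iota+Q_i}\lesssim\sqrt\iota+(i+1)\Delta^2 .
\]
Every step in these periods has $\xi^3\lesssim\iota_0$, so $\xi\le1/4$. By Lemma \ref{lem:step}(a), the run enters period $i$ with $\log u\ge\log t_i-\Delta/2$. For $i=0$ we count the period as passed only if it is entered in this way, as it is when $u^{k_0}=1$. Leaving the period then requires $\sum\xi_k\ge1/4$. If the period has $L_i$ iterations, H\"older's inequality gives $1/4\le L_i^{2/3}Y_i^{1/3}$. Thus $L_i\ge1/(8\sqrt{Y_i})$.
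\end{proof}

\begin{theorem}\label{thm:any}
For all sufficiently large $n$ and every $\iota\in[0,\iota_0]$, there are a linear program with $n$ variables and a feasible starting point with $\min_iv_i=\theta+\iota$ for which every run of Algorithm \ref{alg} needs
\[
\Omega\left(n\log\Big(1+\frac1{\sqrt{n\iota}+n^{-1/2}}\Big)\right)
\]
iterations to halve $\mu$. This is $\Omega(n\log n)$ for $\iota=0$, and $\Omega(\sqrt{n/\iota})$ for $1/n\le\iota\le\iota_0$.
\end{theorem}
\begin{proof}
Take (\ref{LP}) with $m=2\lfloor\gamma/\Delta\rfloor$ for a small constant $\gamma>0$. Start at $u=1$ with $v_j=\theta+\iota$ and $v_j'=1$. Then (\ref{entry}) holds with $k_0=0$. By Lemma \ref{lem:period}(b), the sum of $a_k$ over periods $0,\ldots,m/2$ is $O(\gamma)$, which is less than $1/2$. Since $\mu^+\ge(1-a)\mu$, a run must pass all these periods to halve $\mu$. By Lemma \ref{lem:rec}, its length is at least a constant times
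\[
\sum_{i=0}^{m/2}\frac1{\sqrt\iota+(i+1)\Delta^2}\ge\frac1{\Delta^2}\log\Big(1+\frac{\gamma\Delta}{\sqrt\iota+\Delta^2}\Big).
\]
Substituting $\Delta=D^2/\sqrt n$, where $D$ is a constant, proves the theorem.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:any} together give the following.

\begin{corollary}
Fix $C>0$ and let $n^{-C}\le\epsilon\le1/2$. In the worst case over linear programs with $n$ variables and feasible starting points in $\F$, the shortest run of Algorithm \ref{alg} has $\Theta(n\log n)$ iterations. The constants may depend on $C$.
\end{corollary}

\begin{remark}
The bound $\Omega(n\log n)$ requires a start near the boundary. If a feasible start has all weights above $\theta$ by a fixed amount, then by (\ref{weight}) and (\ref{size}) constant steps $a=\gamma n^{-3/4}$ with small $\gamma$ halve $\mu$ within $\F$. This is the argument of Monteiro, Adler and Resende \cite{mar90}. The default $\theta$ of \cite[Section 6.1]{yang18} leaves such a margin. Theorem \ref{thm:long}(b) shows that the margin does not help long runs.
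\end{remark}

\section{Lower Bound for Long Steps}

A long run quickly uses up the margin of an accelerating coordinate and then has to take very short steps. To prove this, we must show that no other coordinate holds the run back before that margin is gone. The {\it window} of period $i$ consists of its iterates with
\[
\eta\Delta/4\le\delta_{i+1}\le\eta\Delta .
\]
In the window, $|\delta_j|\ge\Delta/2$ for all $j\ne i+1$. We first treat the thresholds already passed.

\begin{lemma}\label{lem:past}
There is a constant $\xi_0>0$ such that, at a regular point in the window of period $i$, we have $E_j\ge-O(\xi a^2)$ for $1\le j\le i$ and $\xi\le\xi_0$.
\end{lemma}
\begin{proof}
We first show that $\ddot u>0$. Consider the right side of (\ref{sol2}) with $\varphi=R$. By Lemmas \ref{lem:der} and \ref{lem:sharp}, the term with index $i+1$ is positive and $\gtrsim1/(n\eta^3\Delta^3)$. By (\ref{count}), the other terms of the sum total $O(1/(n\Delta^3))$. Also $|R_0|\lesssim1\le1/(n\Delta^3)$. Since $\eta$ is small, $\ddot u>0$.

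Let $j\le i$ and $\delta=|\delta_j|$. If $\delta$ exceeds a small fixed constant, the claim follows from Lemma \ref{lem:step}(b). Otherwise we argue as in Lemma \ref{lem:sharp} with $y_j$ and $z_j$ exchanged. From $z_j\ge\delta u$ we get $s_j\ge c_j/2$ and $y_j\lesssim\omega u$. Then $\dot z_j=\dot y_j-\dot u$ gives $\delta p_j'=-1+O(1/D)$. Hence $q_j'\ge1/(2\delta)$ and $R_j'\ge\delta^{-2}$.

It follows that $z_jR_j'\ge u/\delta$, whereas $y_j|R_j|\lesssim\omega u/\delta^2\lesssim u/(D\delta)$. Together with $\ddot u>0$, (\ref{sol1}) gives $g_j'>0$. By Lemma \ref{lem:der}, $g_j'\lesssim1/(\delta\Delta)$.

With $\vartheta=s_j'/s_j$ we have $q_j=-\vartheta q_j'<0$ and $g_j=-\vartheta g_j'<0$. By (\ref{rel}), $p_j>0$ and $f_j>0$. Now (\ref{E}) reads
\[
E_j=\vartheta h\big[ap_jg_j'+hp_jq_j'+f_j(aq_j'-hg_j')\big].
\]
Since $hg_j'\lesssim\xi a/\delta$, this is nonnegative for small $\xi$.
\end{proof}

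\begin{lemma}\label{lem:crawl}
Let $0<\iota\le\iota_0$ and $m\Delta^2\le\iota/K$. Suppose that a long run reaches a regular iterate satisfying (\ref{entry}) and
\begin{equation}\label{entry2}
v_j\ge\theta+\iota/2\qquad(2\le j\le m).
\end{equation}
Then it spends $\Omega(\Delta^{-2})$ iterations in each period $1\le i\le m/2$ that it passes. The constant may depend on $K$ and $\eta$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:period}, $Q_i\lesssim\iota/K$, and every step has $\xi^3\lesssim\iota$. During period $i$ we have $v_j\ge\theta+\iota/4$ for $j>i+K$, and
\[
\zeta:=\min_{i<j\le i+K}(v_j-\theta)\lesssim\iota .
\]
The constants $C_1,C_2,\ldots$ below may depend on $K$ and $\eta$, but not on $D$ or $\iota$. In the window, Lemma \ref{lem:step}(c) gives, for $\xi\le C_0$,
\begin{equation}\label{near}
-C_1\xi^3\le E_j\le-\xi^3/C_1\qquad(i<j\le i+K).
\end{equation}

We claim that, for large $C_2$, every angle with $\xi^3\le\zeta/C_2$ is admissible in the window. By Lemma \ref{lem:period}(a), the centering term in (\ref{weight}) is positive and $\gtrsim a^2$ for every $y_j$. We check each type of coordinate.
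\begin{itemize}
\item For $j\le i$, the weight $v_j$ does not decrease, by Lemma \ref{lem:past}.
\item For $i<j\le i+K$, it decreases by at most $\zeta$, by (\ref{near}).
\item For $j>i+K$, it decreases by $O(\xi^3)\le\iota/4$, by Lemma \ref{lem:step}(b).
\item Each $v_j'$ changes by $O(D^4\iota+a^2)$ and stays above $\theta$.
\item All $v_j$ and $v_j'$ stay below $2$, so $v_0=1+O(m/n)\ge\theta$ at the new point.
\end{itemize}
All coordinates change by factors $1+O(D^2\iota^{1/3})\ge\rho$, and $\mu$ decreases. This proves the claim. Since the run is long, its steps in the window satisfy $\xi^3\ge\tau^3\zeta/C_2$.

On the other hand, (\ref{weight}) and (\ref{near}) give
\[
0\le\zeta^+\le\zeta-\theta\xi^3/C_1+2\Delta^2\xi^2\le\zeta-\xi^3/C_3+C_3\Delta^6 .
\]
Combining the two inequalities, we obtain
\[
\xi^3\le C_4(\zeta+\Delta^6),\qquad\zeta^+\le(1-1/C_4)\zeta+C_4\Delta^6 .
\]
Thus $\zeta$ decays geometrically to the level $\Delta^6$, and the first $L$ steps in the window satisfy
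\[
\sum\xi_k\le C_5(\iota^{1/3}+L\Delta^2).
\]
A step decreases a positive $\delta_{i+1}$ by at most $3\xi\Delta=O(\iota^{1/3}\Delta)$. So the run enters the window with $\delta_{i+1}\ge3\eta\Delta/4$, and leaving it requires $\sum\xi_k\ge\eta/6$. Since $C_5\iota_0^{1/3}\le\eta/12$, this takes $L\ge\eta/(12C_5\Delta^2)$ steps.
\end{proof}

The next lemma shows that a long run from a nearly central point produces the hypotheses of Lemma \ref{lem:crawl} by itself. Seen from far away, the thresholds almost coincide, so all the $y_j$ lose centrality together.

\begin{lemma}\label{lem:approach}
Let $0<\iota\le\iota_0$. Let $d_0>0$ be sufficiently small in terms of $\iota$ and $D$, let $n$ be sufficiently large, and let $m\Delta\le d_0^3$. Start at $\delta_1=d_0$ with $v_1=\theta/(\theta+\iota)$ and with all other $v_j$ and all $v_j'$ equal to $1$. Then the iterates of a long run are regular up to and including the first one with $u\le1$. That iterate satisfies (\ref{entry}) and (\ref{entry2}).
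\end{lemma}
\begin{proof}
Let $\zeta_*=\gamma\iota$ for a small constant $\gamma>0$. Choose $k_*$ with $(1-\tau^3\zeta_*/4)^{k_*}<\theta/2$. Take $d_0\le1/D$ so small that $d_0\le(\theta/8)^{k_*}$ and $k_*d_0\le\gamma\zeta_*$.

At a regular point with $d_0^2\le d\le d_0$ we have $\delta_j=d(1+O(d_0))$ and $\chi_j=O(d_0)$ for all $j$. For $\xi\le C_0$, Lemma \ref{lem:step} and (\ref{weight}) give
\begin{equation}\label{stage}
v_j^+=v_j(1-\xi^3)+O(d_0),\qquad v_j'^{\,+}=v_j'+O(d_0),\qquad\delta_1^+=d\,(1-\xi+O(d_0)).
\end{equation}
As long as $v_1\le3/2$, the condition $v_1^+\ge\theta$ forces $1-\xi^3\ge\theta/2$. Then $1-\xi\ge\theta/6$ and $\delta_1^+\ge\theta d/8$. By induction, the iterates $k\le k_*$ are regular, have $d\ge d_0^2$, and satisfy
\[
v_j^k=v_j^0\,\Pi_k+O(kd_0),\qquad v_j'^{\,k}=1+O(kd_0),\qquad\Pi_k:=\prod_{l<k}(1-\xi_l^3)\ge\theta/2 .
\]

Suppose that $v_1\ge\theta+\zeta_*$ at one of these iterates. Then all $v_j\ge\theta+3\zeta_*/4$. By (\ref{stage}) and Lemma \ref{lem:step}(b), every angle with $\xi^3\le\zeta_*/4$ is admissible. So the step taken has $\xi^3\ge\tau^3\zeta_*/4$. By the choice of $k_*$, some iterate $k_1\le k_*$ must therefore have $v_1<\theta+\zeta_*$. There $\Pi_{k_1}=\theta+\iota+O(\zeta_*)$, and hence
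\begin{equation}\label{profile}
v_1=\theta+O(\zeta_*),\qquad v_j=\theta+\iota+O(\zeta_*)\ \ (j\ge2),\qquad v_j'=1+O(\zeta_*).
\end{equation}

Now consider the steps after $k_1$ that start at regular points with $u>1$. At these points $d/2\le\delta_1\le d$. Lemma \ref{lem:step} gives $E_1\le-\xi^3/2$ and $|E_j|,|E_j'|\lesssim\xi^3$. It also gives $\sum a_k\lesssim d_0$, so $\sum a_k^2\lesssim d_0^2\le\zeta_*$. Summing (\ref{weight}) for $y_1$ yields $\sum\xi_k^3\lesssim\zeta_*$. Hence all weights $v_j,v_j'$ change by $O(\zeta_*)$ in total, and $\delta_1^+\ge\delta_1-3\xi d>0$. By induction, regularity and (\ref{profile}) persist up to the first iterate with $u\le1$, and that iterate has $u>t_1$. For small $\gamma$, (\ref{profile}) implies the weight conditions in (\ref{entry}) and (\ref{entry2}).
\end{proof}

\begin{theorem}\label{thm:long}
Let Assumption 2 hold.
\begin{itemize}
\item[(a)] For all sufficiently large $n$ and $\exp(-\sqrt n)\le\epsilon\le1/2$, there are a linear program with $n$ variables and a feasible starting point in $\F$ for which every long run needs $\Omega(n^{3/2}\log(1/\epsilon))$ iterations.
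\item[(b)] For every fixed $\vartheta>0$ and all sufficiently large $n$, there are a linear program with $n$ variables and a feasible starting point in $\F$ with $\|x^0s^0-\mu_0e\|_2\le\vartheta\mu_0$ for which every long run needs $\Omega(n^{3/2})$ iterations to halve $\mu$. The constant may depend on $\vartheta$.
\end{itemize}
Both bounds hold for every choice of the centering parameters, and both match Proposition \ref{prop:yang}.
\end{theorem}
\begin{proof}
(a) Take $\iota=\iota_0$ and $m=2\lfloor\gamma\log(1/\epsilon)/\Delta\rfloor$. Then $m\Delta^2\le2\gamma D^2$, which is at most $\iota/K$ for a small constant $\gamma$. Start at $u=1$ with $v_j=\theta+\iota$ and $v_j'=1$. By Lemma \ref{lem:period}(b), periods $0,\ldots,m/2$ decrease $\log\mu$ by $O(m\Delta)$, which is less than $\log(1/\epsilon)$. So the run must pass all of them. By Lemma \ref{lem:crawl}, this takes $\Omega(m\Delta^{-2})=\Omega(n^{3/2}\log(1/\epsilon))$ iterations.

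(b) Take $\iota=\min\{\iota_0,\theta\vartheta/2\}$, the starting point of Lemma \ref{lem:approach}, and $m=2\lfloor d_0^3/(2\Delta)\rfloor$. At the start, $\|v-e\|_2\le2\iota/\theta\le\vartheta$. For large $n$, $m\Delta^2\le\iota/K$. By Lemma \ref{lem:step}(a), the sum of $a_k$ up to the end of period $m/2$ is $O(d_0)$, which is less than $1/2$. So the run must pass that period to halve $\mu$. Lemmas \ref{lem:approach} and \ref{lem:crawl} give $\Omega(m\Delta^{-2})=\Omega(n^{3/2})$ iterations.
\end{proof}

\section{Conclusions}

For fixed parameters and feasible starting points in the wide neighborhood, we have determined the worst-case number of iterations that Algorithm 1 of \cite{yang18} needs to halve the duality measure. It is $\Theta(n^{3/2})$ with long steps and $\Theta(n\log n)$ with the best steps. Both exceed the $O(n)$ bound of the classical line-search method. Reaching $O(\sqrt n)$ from every such starting point therefore requires a change to the algorithm beyond the selection of $\alpha_k$ and $\sigma_k$.

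These are asymptotic statements about the algorithm without presolving. The constants are far from practical, so the results do not conflict with the Netlib tests in \cite{yang18}. We leave open the complexity of the best step rule from a well-centered start, and its dependence on $\epsilon$ when $\epsilon$ is superpolynomially small.

\end{document}
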